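# Minimax Prediction Distributions with Heterogeneous Data: An Entropy Formula for High-Dimensional Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a population consists of unobserved subgroups with different regression functions, the natural target of prediction is the whole conditional distribution of the response. We ask how the attainable accuracy depends on the number $T$ of subgroups and on the metric entropy $H$ of the class containing their regression functions. For bounded responses and squared Wasserstein loss, we identify the rate

$$\sup_u\ \min\big\{u^2,\ u\sqrt{H(u)/n},\ TH(u)/n\big\},\qquad 2\le T\le\infty .$$

Up to logarithmic factors, it is an upper bound on the minimax risk for every nondegenerate class and every given design. It is also a lower bound, up to such factors, for every class that is symmetric in $q\ge n$ iid covariates and whose members each use at most $q^{1/5}$ of them. A second matching lower bound covers convex classes augmented by about $\log n$ independent linear terms. The upper bound is attained by a resolution-wise estimator that does not know $T$ and needs neither separated subgroups nor an error density. For sparse smooth interaction models we obtain the rate up to constants, except at one critical smoothness. The estimator is not computationally efficient.

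**KEYWORDS:** Conditional distribution; Data heterogeneity; Metric entropy; Minimax rate; Mixture of regressions; Wasserstein distance

## 1. Introduction

Nonparametric regression describes a response $Y$ through a single unknown function,

$$Y=f(X)+\varepsilon,\qquad f\in\mathcal F. \tag{1}$$

The difficulty of (1) is summarized by the metric entropy $H$ of $\mathcal F$. Under standard conditions, the minimax squared error from $n$ observations has order $\sup_u\min\{u^2,H(u)/n\}$ (Le Cam 1973; Birgé 1983; Yang and Barron 1999).

Heterogeneous data do not follow a single function. Instead,

$$Y=\sum_{t=1}^T f_t(X)I(Z=t)+\varepsilon, \tag{2}$$

where the label $Z$ is unobserved and $T$ is unknown. Li et al. (2022) proposed predicting the distribution of $Y$ in (2) without recovering the subgroups. Their method decomposes the response into resolutions, regresses each resolution on the covariates, and recombines the fits by an $\ell_1$ projection. Their theory assumes sparse logistic models for a fixed number of resolutions. It leaves open how accurately the distribution can be predicted under (2) itself.

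One route is to estimate the subgroups, by fusion penalties (Ma and Huang 2017) or by nonparametric mixtures of regressions (Huang, Li, and Wang 2013; Aragam and Yang 2023). This requires identifiability or separation conditions, which prediction does not need.

A second route places assumptions directly on the conditional distribution: on the entropy of the conditional densities (Bilodeau, Foster, and Roy 2023), on their Hölder continuity as laws (Park, Moon, and Kim 2026), or on the structure of the quantile function (Chai, Fan, and Gu 2026). Such structure is not readily inherited from the $f_t$. Each subgroup may use one covariate while the quantiles depend on all of them.

The closest results concern convex combinations. For the conditional mean and a dictionary of $q$ functions, the rates $\sqrt{\log q/n}$ and $T\log q/n$ come from aggregation theory (Tsybakov 2003; Wang et al. 2014). Yang and Tokdar (2015) found minimax rates for means that are sums of sparse smooth components. Li and Barron (1999) and Rakhlin, Panchenko, and Mukherjee (2005) obtained Kullback–Leibler upper bounds of order about $n^{-1/2}$ for mixtures of densities with bounded ratios. In (2), however, the conditional distribution need not have a density.

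We give an entropy formula for (2), which to our knowledge is new:

$$\rho_{n,T}(\mathcal F)=\sup_{1/n\le u\le1}\psi\big(u,H_{\mathcal F}(u)\big),\qquad \psi(u,H)=\min\Big\{u^2,\ u\sqrt{\frac Hn},\ \frac{TH}n\Big\}. \tag{3}$$

The last term is omitted when $T=\infty$. For bounded responses, (3) is the minimax squared Wasserstein risk, up to logarithmic factors, for every nondegenerate symmetric sparse class with $q\ge n$ iid covariates. No smoothness, convexity, or regularity of the entropy is assumed. For these classes it has three consequences, each up to logarithmic factors.

1. A bounded number of subgroups gives the classical rate, however much they overlap.
2. The risk stops growing at $T\approx\sqrt n$. A continuum of subgroups is no harder.
3. If $H(u)\approx u^{-p}$ with $p\ge2$, unrestricted heterogeneity costs nothing. If $p<2$, it raises the risk to $n^{-1/2}$, however simple each subgroup is.

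The formula also governs convex classes augmented by about $\log n$ independent linear terms. There the distribution can be polynomially harder to estimate than the mean.

Section 2 constructs the estimator, and Section 3 describes the two high-dimensional settings. Section 4 states the bounds, Section 5 works out examples, and Section 6 discusses limitations. The main proofs are in the Appendix.

## 2. Methodology

Let $X$ have law $P$. Let $\mathcal F$ be a class of measurable functions with values in $[0,1]$ that contains the constants in $[0,1]$. Fix $A\ge1$ and $T\in\{2,3,\dots,\infty\}$. We call a population *admissible* if

$$Y=f_Z(X)+\varepsilon,\qquad \Pr(Z\in dz\mid X=x)=w_z(x)\,\pi(dz), \tag{4}$$

and the following conditions hold:

- $\pi$ is a probability measure on at most $T$ labels, with no restriction if $T=\infty$;
- $f_z$ and $w_z/A$ belong to $\mathcal F$ and are jointly measurable in $(z,x)$;
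- $|\varepsilon|\le2$, and $\varepsilon$ is independent of $X$ given $Z$.

The error law may vary with $z$ and may be discrete. The case $A=1$ makes $Z$ independent of $X$, while $A>1$ lets membership depend on the covariates.

Let $\mu_x$ be the law of $Y$ given $X=x$, which is supported on $[-2,3]$. Write $W(\mu,\nu)=\int|F_\mu-F_\nu|$ for the 1-Wasserstein distance. From $n\ge3$ independent observations, the minimax risk is

$$R_{n,T}(\mathcal F)=\inf_{\hat\mu}\ \sup\ \mathbb E\,W^2(\hat\mu_X,\mu_X).$$

Here $X$ is a new draw from $P$, and the supremum is over admissible populations. We write $a\lesssim b$ for $a\le Cb$, where $C$ is absolute unless stated otherwise.

### 2.1. Frequency Domain from Trigonometric Resolutions

Li et al. (2022) build resolutions from binary digits. We use trigonometric frequencies, because an additive error acts on each frequency separately. Let

$$V_K(y)=\frac1{2\pi}\sum_{|l|<2K}\min\{1,\,2-|l|/K\}\,e^{ily}$$

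be the de la Vallée Poussin kernel. Convolution with $V_K$ preserves trigonometric polynomials of degree at most $K$. With norms taken over one period,

$$\|V_K\|_1\le3,\quad \|V_K'\|_1\le6K,\quad \|V_K\|_2^2\lesssim K,\quad \|V_K'\|_2^2\lesssim K^3. \tag{5}$$

Jackson's theorem gives $\|\varphi-V_K*\varphi\|_\infty\lesssim \mathrm{Lip}(\varphi)/K$ for periodic $\varphi$. See DeVore and Lorentz (1993) for these facts.

The *resolution* of $Y$ at level $K$ is the function $V_K(\cdot-Y)$. Its regression on $X$ is $m_K^*(x)=V_K*\mu_x$. We use $K=2^j$ for $1\le j\le J=\lceil\log_2n\rceil$.

### 2.2. Penalized Regression at Each Resolution

A *dictionary* is a countable set $\mathcal D$ of $[0,1]$-valued functions with code lengths $\lambda(g)$ satisfying $\sum_ge^{-\lambda(g)}\le1$. Let $\mathbb G=n^{-4}\mathbb Z\cap[-n,n]$. A *candidate* at level $K$ is a finite nonempty sum

$$m(x)=\sum_l c_l\,v_l(x)\,V_K\big(\cdot-g_l(x)-e_l\big),\qquad v_l,g_l\in\mathcal D,\quad c_l,e_l\in\mathbb G, \tag{6}$$

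rescaled to have $\|m(x)\|_1=3$ at any $x$ where that norm exceeds 3. Rescaling at most doubles its distance to $m_K^*(x)$. Its code length and penalty are

$$\Delta(m)=\sum_l\{\lambda(v_l)+\lambda(g_l)+2\log|\mathbb G|+1\},\qquad \mathrm{pen}(m)=17\sqrt{\Delta(m)/n}.$$

Then $\sum_me^{-\Delta(m)}\le1$.

We select a candidate by a variant of the minimum distance method of Yatracos (1985); see also Devroye and Lugosi (2001). Put

$$\|m\|_n^2=\frac1n\sum_i\|m(X_i)\|_1^2,\qquad \|m\|_P^2=\mathbb E\|m(X)\|_1^2 .$$

For candidates $m,m'$, define functions of $y$ by

$$s_i=\frac{\|m(X_i)-m'(X_i)\|_1}{\|m-m'\|_n}\ \mathrm{sign}\{m(X_i)-m'(X_i)\},$$

with $0/0=0$, and set

$$G(m,m')=\frac1n\sum_i\int s_i\,\{m(X_i)-V_K(\cdot-Y_i)\}.$$

The fit $\hat m_K$ minimizes

$$\mathrm{crit}(m)=2\,\mathrm{pen}(m)+\sup_{m'}\{G(m,m')-\mathrm{pen}(m')\}. \tag{7}$$

A minimizer exists, since $\mathrm{crit}(m)\ge\mathrm{pen}(m)$ and only finitely many candidates have a penalty below any given level.

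**Lemma 1.** For every candidate $m$,

$$\big(\mathbb E\|\hat m_K-m_K^*\|_P^2\big)^{1/2}\lesssim\|m-m_K^*\|_P+\sqrt{\Delta(m)/n}.$$

### 2.3. Returning to the Probability Domain

The separate fits need not correspond to one distribution. Following the projection idea of Li et al. (2022), we let $\hat\mu_x$ be a measurable choice of minimizer of

$$\sum_{j=1}^J2^{-j}\,\big\|V_{2^j}*\nu-\hat m_{2^j}(x)\big\|_1 \tag{8}$$

over probability measures $\nu$ on $[-2,3]$. The weights come from a standard type of multiscale bound (see, for example, Niles-Weed and Berthet 2022).

**Lemma 2.** For probability measures $\mu,\nu$ on $[-2,3]$,

$$W(\mu,\nu)\lesssim 2^{-J}+\sum_{j=1}^J2^{-j}\|V_{2^j}*(\mu-\nu)\|_1 .$$

*Proof.* Let $\varphi$ be 1-Lipschitz on $[-2,3]$ with $\varphi(0)=0$, and extend it to a $2\pi$-periodic 4-Lipschitz function. Put $\varphi_j=V_{2^j}*\varphi$ and $\varphi_{-1}=0$. For $0\le j<J$, the difference $\varphi_j-\varphi_{j-1}$ has supremum norm $\lesssim2^{-j}$ and is preserved by the even kernel $V_{2^{j+1}}$. Its integral against $\mu-\nu$ is therefore $\lesssim2^{-j}\|V_{2^{j+1}}*(\mu-\nu)\|_1$. Also, $\|\varphi-\varphi_{J-1}\|_\infty\lesssim2^{-J}$. Summing and applying Kantorovich duality proves the claim. ∎

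The estimator depends only on the data and the dictionary. It uses neither $T$, nor $A$, nor the error laws.

## 3. High-Dimensional Settings

Intercepts can be absorbed into the errors, so we compare functions by

$$\sigma(f,g)=[\mathrm{var}\{f(X)-g(X)\}]^{1/2}\le1 .$$

Let $H_{\mathcal F}(u)$ be the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise distances exceed $u$. This is the entropy in (3). The first assumption excludes classes that are nearly constant.

**Assumption 1 (Nondegeneracy).** Some member of the class has standard deviation at least $\sigma_0>0$.

### 3.1. Subgroups with Their Own Covariates

**Assumption 2 (Symmetric sparse class).** The vector $X$ has $q\ge n$ iid coordinates. The class $\mathcal F$ is invariant under permutations of the coordinates, and each member depends on at most $d\le q^{1/5}$ of them.

Sparse linear models, sparse interaction models, small regression trees, and neural networks with few inputs are all of this form. The next lemma says that a small block of covariates already carries the entropy of such a class.

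**Lemma 3.** Under Assumption 2, let $q'=\lfloor q/\lceil2\sqrt n\rceil\rfloor$, and let $\mathcal F'$ consist of the members of $\mathcal F$ that depend only on the first $q'$ coordinates. If $n$ exceeds an absolute constant, then $H_{\mathcal F}(4u)\le21H_{\mathcal F'}(u)$ for all $u>0$.

### 3.2. Subgroups with Shared Covariates

**Assumption 3 (Linear terms).** We have $X=(X',U)$, where $U$ is uniform on $[0,1]^D$ and independent of $X'$. The class $\mathcal F$ is the convex hull of $\mathcal F_0\cup\{U_1,\dots,U_D\}$, where $\mathcal F_0$ is a convex class of $[0,1]$-valued functions of $X'$ containing the constants in $[0,1]$.

In this setting the total dimension may be far smaller than $n$.

## 4. Theoretical Studies

We begin with an upper bound for an arbitrary design and dictionary. Call $u$ *dyadic* if $u\in\{1,1/2,1/4,\dots\}$.

**Theorem 1.** Let $\Lambda(u)\in[\log n,\infty]$ be nonincreasing in $u$. Consider an admissible population. Suppose that, for every dyadic $u$ with $\Lambda(u)<\infty$, each $f_z$ and each $w_z/A$ lies within $L^2(P)$ distance $u$ of a dictionary element of code length at most $\Lambda(u)$. Put

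$$\mathcal J(\delta)=\sum_{\substack{u\text{ dyadic}\\ \delta\le u\le\min(1,\,2\delta\sqrt T)}}u\sqrt{\Lambda(u)} .$$

Then the estimator (8) satisfies

$$\{\mathbb E\,W^2(\hat\mu_X,\mu_X)\}^{1/2}\lesssim\sum_{j=1}^J\ \inf_{1/n\le\delta\le1}\Big\{A\delta+\frac{\mathcal J(\delta)}{\delta\sqrt{2^jn}}\Big\}. \tag{9}$$

The number of subgroups enters only through the upper limit of an entropy sum. Moreover, resolution $K$ behaves as though the sample size were $Kn$. This gain is the reason that no smoothness of the error law is needed.

**Theorem 2.** For every $P$, $\mathcal F$, and $T$,

$$R_{n,T}(\mathcal F)\lesssim A^2\Big\{\rho_{n,T}(\mathcal F)+\min\Big(\frac Tn,\frac1{\sqrt n}\Big)\Big\}\log^3n .$$

Under Assumption 1 and for $n\ge2/\sigma_0$, the second term in braces can be dropped at the cost of a constant depending on $\sigma_0$.

The dictionary for Theorem 2 depends on $(\mathcal F,P,n)$ but not on $T$. Our main result is that the bound cannot be improved, beyond logarithmic factors, for any symmetric sparse class.

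**Theorem 3.** Under Assumptions 1 and 2, for all $n\ge n_0$ and all $2\le T\le\infty$,

$$c\,\frac{\rho_{n,T}(\mathcal F)}{\log n}\ \le\ R_{n,T}(\mathcal F)\ \le\ C\,\rho_{n,T}(\mathcal F)\log^3n .$$

The constants $n_0$, $c$, and $C$ depend only on $A$ and $\sigma_0$.

A nonzero entropy is at least $\log2$, so $\rho_{n,T}=\rho_{n,\infty}$ whenever $T\ge2\sqrt n$. For bounded $T$, the function $\psi(u,H)$ has the same order as $\min\{u^2,H/n\}$. These are the first two consequences listed in Section 1.

The next theorem shows that subgroups do not need separate covariates for the formula to apply.

**Theorem 4.** Let Assumption 3 hold, and let $\mathcal F_0$ satisfy Assumption 1. For all $n\ge n_0$ and all $2\le T\le\infty$,

$$c\,\frac{\rho_{n,T}(\mathcal F_0)}{D^2n^{1/D}\log n}\ \le\ R_{n,T}(\mathcal F)\ \le\ C\,\rho_{n,T}(\mathcal F_0)\,D\log^4n,$$

with constants depending only on $A$ and $\sigma_0$.

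The bounds agree up to logarithmic factors when $D\asymp\log n$. They agree up to a factor $n^{o(1)}$ whenever $D=n^{o(1)}$ tends to infinity, however slowly.

## 5. Examples

**Example 1 (Main effects and interactions).** Let $\mathcal F$ consist of the functions $[0,1]^q\to[0,1]$ that are sums of at most $s$ components. Each component depends on at most $k$ covariates and lies in a Hölder ball of smoothness $\beta$ and radius $B\ge1$. The case $k=2$ has the main effects and two-way interactions considered by Li et al. (2022). Here the logarithmic gap closes.

**Theorem 5.** Fix $s,k,B,A$ and $\beta\ne k/2$. Let $n_0\le n\le q\le e^n$ and $2\le T\le\infty$. For the uniform design,

$$R_{n,T}(\mathcal F)\asymp\min\Big\{\frac{T\log q}n,\sqrt{\frac{\log q}n}\Big\}+\big(T\wedge\sqrt n\big)^{\frac{(2\beta-k)_+}{2\beta+k}}\,n^{-\frac{2\beta}{2\beta+k}}, \tag{10}$$

with constants depending only on the fixed parameters. One estimator attains the upper bound for all $T$ and all designs.

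For $k=\beta=2$ and $T\le\sqrt n$, the second term is $T^{1/3}n^{-2/3}$. The same power of $T$ appears in the rates of Yang and Tokdar (2015) for a mean with $T$ components of amplitude $1/T$. Theorem 5 attains it for the entire distribution, with unknown error laws.

**Example 2 (Random coefficients).** Let $X$ be uniform on $[0,1]^q$, let $A=1$, and let $\mathcal F$ be the convex hull of $0,1,x_1,\dots,x_q$. Suppose that $q\to\infty$ and $q=n^{o(1)}$. Theorem 4 with $D=q-1$ gives

$$R_{n,T}(\mathcal F)=n^{o(1)}\min\{T/n,\ n^{-1/2}\}.$$

The conditional mean is affine and can be estimated with squared error $O(q/n)$ for every $T$. For polynomially growing $T$, the distribution is therefore polynomially harder to estimate than the mean.

**Example 3 (One covariate).** The lower bounds need some condition on the dimension. Let $X$ be uniform on $[0,1]$, let $A=1$, and let $\mathcal F$ be the 1-Lipschitz functions into $[0,1]$. Then $W(\mu_x,\mu_{x'})\le|x-x'|$. Empirical distributions within bins of width $n^{-1/3}$ give $R_{n,\infty}\lesssim n^{-2/3}$, whereas $\rho_{n,\infty}\gtrsim n^{-1/2}$.

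## 6. Conclusion

For symmetric sparse classes with iid covariates, the entropy of the class of individual regression functions determines, up to logarithmic factors, how well the response distribution of a heterogeneous population can be predicted. Regressing separate resolutions and then projecting them onto a distribution attains this limit without identifying any subgroup.

The results assume a bounded response, and the selection step (7) is an exhaustive search. We have not closed the logarithmic gap for general classes. Example 3 also shows that a different formula is needed in fixed dimension.

## Appendix

**Proof of Lemma 1.** Write $m^*=m_K^*$ and $\hat m=\hat m_K$. By construction,

$$G(m,m')+G(m',m)=\|m-m'\|_n .$$

Since $\sum_i\|s_i\|_\infty^2\le n$, the Cauchy–Schwarz inequality gives $G(m,m')\le\|m-m^*\|_n+\xi(m,m')$, where

$$\xi(m,m')=\frac1n\sum_i\int s_i\{m^*(X_i)-V_K(\cdot-Y_i)\}.$$

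Given the design, the summands are independent and centered, and the $i$th has range at most $6\|s_i\|_\infty$. Hoeffding's inequality yields $\Pr(\xi>t)\le e^{-nt^2/18}$.

Next, $\|m(x)-m^*(x)\|_1\le6$. The multiplicative Chernoff bound shows that $\|m-m^*\|_n^2<\frac12\|m-m^*\|_P^2$ has probability at most $\exp(-n\|m-m^*\|_P^2/288)$. Hence

$$\Pr\big(\|m-m^*\|_P>\sqrt2\,\|m-m^*\|_n+t\big)\le e^{-nt^2/288}.$$

Let $\Omega\ge0$ be the least number such that, for all $m,m'$,

$$\xi(m,m')\le\mathrm{pen}(m)+\mathrm{pen}(m')+\Omega,\qquad \|m-m^*\|_P\le\sqrt2\,\|m-m^*\|_n+\mathrm{pen}(m)+\Omega .$$

A union bound gives $\Pr(\Omega>t)\le2e^{-nt^2/289}$, so $\mathbb E\Omega^2\lesssim1/n$.

For any $m$, we have $\mathrm{crit}(m)\le\|m-m^*\|_n+3\,\mathrm{pen}(m)+\Omega$. Also,

$$\|\hat m-m\|_n=G(\hat m,m)+G(m,\hat m)\le\mathrm{crit}(\hat m)+\mathrm{crit}(m)-\mathrm{pen}(\hat m)-\mathrm{pen}(m).$$

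Using $\mathrm{crit}(\hat m)\le\mathrm{crit}(m)$, we obtain

$$\|\hat m-m^*\|_n+\mathrm{pen}(\hat m)\le3\|m-m^*\|_n+5\,\mathrm{pen}(m)+2\Omega .$$

Apply the second property of $\Omega$ to $\hat m$, take second moments, and use $\Delta(m)\ge1$. ∎

**Proof of Theorem 1.** Fix $K=2^j$ and $\delta\in[1/n,1]$, and write $\mathcal J=\mathcal J(\delta)$. We first show that

$$K^{-1}\big(\mathbb E\|\hat m_K-m_K^*\|_P^2\big)^{1/2}\lesssim A\delta+\frac{\mathcal J}{\delta\sqrt{Kn}}. \tag{11}$$

The left side is at most 6, so we may assume $A\le n$ and $\mathcal J^2/\delta^2\le Kn$. We construct a candidate in three steps. The second combines chaining with Maurey's sampling argument (Pisier 1981), as in entropy bounds for convex hulls (Carl, Kyrezi, and Pajor 1999).

(1) *Reducing the error laws.* Let $\Pi(dz,de)$ be $\pi(dz)$ times the law of $\varepsilon$ given $Z=z$. Then

$$m_K^*(x)=\int w_z(x)\,V_K\big(\cdot-f_z(x)-e\big)\,\Pi(dz,de).$$

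Each error law enters only through the $4K-2$ moments $\mathbb E\cos(l\varepsilon)$ and $\mathbb E\sin(l\varepsilon)$, $1\le l<2K$. If $T<\infty$, Carathéodory's theorem therefore lets us assume that $\Pi$ has at most $4KT$ atoms.

(2) *Chaining and sampling.* Let $u_0>\dots>u_I$ be the dyadic numbers in the sum defining $\mathcal J$. Then $u_I<2\delta$. In a fixed enumeration of the dictionary, let $g_{z,i}$ and $v_{z,i}$ be the first elements of code length at most $\Lambda(u_i)$ within distance $u_i$ of $f_z$ and $w_z/A$. Put

$$a_i(z,e)=A\,v_{z,i}(x)\,V_K\big(y-g_{z,i}(x)-e\big),\qquad a_{-1}=0 .$$

By (5) and Minkowski's inequality,

$$\Big\|m_K^*-\int a_I\,d\Pi\Big\|_P\lesssim AK\delta,\qquad \|a_i-a_{i-1}\|_{L^2(P\otimes dy)}^2\lesssim A^2K^3u_i^2\quad(i\ge1). \tag{12}$$

We approximate the terms of $\int a_I\,d\Pi=\sum_{i=0}^I\int(a_i-a_{i-1})\,d\Pi$ separately.

If $\delta\sqrt T\le1$, then $u_0\ge\delta\sqrt T$. In this case we keep the term $i=0$ exactly. It has at most $4KT\le4Ku_0^2/\delta^2$ summands. If $\delta\sqrt T>1$, then $u_0=1$, and the second bound in (12) also holds for $i=0$.

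Replace every term not kept exactly by an average over $M_i$ independent draws from $\Pi$, where

$$M_i=\lceil Ku_i^2/\delta_i^2\rceil,\qquad \delta_i^2=\delta^2u_i\sqrt{\Lambda(u_i)}/\mathcal J .$$

The sampling errors are independent and centered. By (12), their sum has expected squared $L^2(P\otimes dy)$ norm

$$\lesssim A^2K^2\sum_i\delta_i^2\le A^2K^2\delta^2 .$$

Fix a realization satisfying this bound. Since $\|\cdot\|_P\le\sqrt{2\pi}\,\|\cdot\|_{L^2(P\otimes dy)}$, the resulting finite sum is within $CAK\delta$ of $m_K^*$.

(3) *Coding.* Because $\delta_i\le\delta\le u_i$, we have $M_i\le2Ku_i^2/\delta_i^2$. Each draw at level $i$ contributes at most two summands of the form (6), each of code length $\lesssim\Lambda(u_i)$. The total code length is thus

$$\lesssim\frac{Ku_0^2\Lambda(u_0)}{\delta^2}+\sum_i\frac{Ku_i^2\Lambda(u_i)}{\delta_i^2}\lesssim\frac{K\mathcal J^2}{\delta^2}.$$

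In particular, there are $\lesssim K^2n$ summands, with coefficients bounded by $A$. Rounding coefficients and shifts to $\mathbb G$ adds an error $\lesssim K^2n\cdot AKn^{-4}\lesssim AK/n$, since $K\le2n$. Lemma 1 now gives (11).

Finally, $\mu_x$ is feasible in (8). Lemma 2 and the triangle inequality give

$$W(\hat\mu_x,\mu_x)\lesssim n^{-1}+\sum_{j=1}^J2^{-j}\|\hat m_{2^j}(x)-m_{2^j}^*(x)\|_1 .$$

Minkowski's inequality and (11) prove (9). ∎

**Proof of Theorem 2.** For each $u=2^{-i}\ge1/n$ with $H_{\mathcal F}(u/2)<\infty$, take a maximal $(u/2)$-packing of $\mathcal F$. Add constants from $(u/2)\mathbb Z\cap[-1,1]$ to its members and clip to $[0,1]$. This gives a $u$-net in $L^2(P)$. Assign its elements the code length $i+1$ plus the logarithm of its size. Theorem 1 then applies with $\Lambda(u)=H_{\mathcal F}(u/2)+C\log n$.

Put $\bar\rho=\rho_{n,T}(\mathcal F)+\min(T/n,n^{-1/2})$ and $\delta=4\sqrt{\bar\rho}$. We may assume $\delta\le1$, since the loss is bounded. Let $u$ occur in $\mathcal J(\delta)$. Then $(u/2)^2>\bar\rho$, so (3) and $u^2\le64\bar\rho T$ imply

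$$H_{\mathcal F}(u/2)\le\max\{4n\bar\rho^2/u^2,\ n\bar\rho/T\}\lesssim n\bar\rho^2/u^2 .$$

Also, $u^2\lesssim\min(1,\bar\rho T)\le n\bar\rho^2$. Thus $u^2\Lambda(u)\lesssim n\bar\rho^2\log n$, and $\mathcal J(\delta)\lesssim\sqrt n\,\bar\rho\log^{3/2}n$. Using this $\delta$ in every term of (9) proves the bound.

Under Assumption 1, $H_{\mathcal F}(\sigma_0/2)\ge\log2$. Therefore $\rho_{n,T}(\mathcal F)\ge c(\sigma_0)\min(T/n,n^{-1/2})$. ∎

**Proof of Lemma 3.** For large $n$, we have $q'\ge\sqrt q/4$ and $q'/d^2\ge q^{1/20}$. Assume $H_{\mathcal F'}(u)<\infty$. Let $\mathcal N$ be a largest $u$-packing of $\mathcal F'$, which is also a $u$-cover.

For $f\in\mathcal F$, let $r(f)\le d$ be the least integer such that $f$ is within distance $u$ of some function of $r(f)$ coordinates. Let $r$ be the maximum of $r(f)$ over $\mathcal F$.

Choose $f$ with $r(f)=r$, viewed as a function of $d$ coordinates. Move these coordinates by a uniformly random injection into $\{1,\dots,q'\}$. Call the image $S$ and the resulting function $f_S\in\mathcal F'$.

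Suppose $\sigma(f_S,g)\le u$, where $g\in\mathcal N$ depends on a set $S_g$ of at most $d$ coordinates. Conditional expectation contracts variance, so $f_S$ is within $u$ of $\mathbb E(g\mid X_S)$. By independence, the latter depends only on $S\cap S_g$. Hence $|S\cap S_g|\ge r$. For fixed $g$, this event has probability at most $\binom dr(d/q')^r\le q^{-r/20}$. Since $\mathcal N$ is a cover, $|\mathcal N|\ge q^{r/20}$.

Now approximate each member of $\mathcal N$ within $u$ by a function of at most $r$ coordinates. Every member of $\mathcal F$ is a permuted member of $\mathcal F'$, so the permuted approximants cover $\mathcal F$ at radius $2u$. There are at most $|\mathcal N|q^r\le|\mathcal N|^{21}$ of them. ∎

All the lower bounds rest on the following lemma.

**Lemma 4.** Let $\mathcal F_0$ be a class of $[0,1]$-valued functions of a random element $X'$. Consider two cases.

(a) $X$ contains at least $2\sqrt n$ independent copies $X^{(j)}$ of $X'$, and $\mathcal F$ contains $f(X^{(j)})$ for all $j$ and all $f\in\mathcal F_0$. Put $\Gamma=1$.

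(b) Assumption 3 holds. Put $\Gamma=D^2n^{1/D}$.

In either case, if $f_1,\dots,f_Q\in\mathcal F_0$, with $Q\ge2$, have pairwise distances in $(u,4u]$, then

$$R_{n,T}(\mathcal F)\gtrsim\psi(u,\log Q)/\Gamma . \tag{13}$$

Moreover, for every $u\in[1/(4n),1]$,

$$R_{n,T}(\mathcal F)\gtrsim\psi\big(u,H_{\mathcal F_0}(u)\big)/(\Gamma\log n). \tag{14}$$

*Proof.* (1) *Construction.* For a small absolute constant $c_0\le1/2$, put

$$M=\min\Big\{T-1,\ \big\lceil u\sqrt{n/\log Q}\,\big\rceil\Big\},\qquad \theta=c_0\min\Big\{1,\ \frac Mu\sqrt{\frac{\log Q}n}\Big\}.$$

Since $u<1$, we have $M\le2\sqrt n$. Write $\bar f_a=f_a-\mathbb Ef_a(X')$.

In case (a), put $t=1$, $h_{ja}=\bar f_a(X^{(j)})$, and $\kappa(y)=(1-|y|)_+$.

In case (b), put $L=\lceil(2\sqrt n)^{1/D}\rceil$ and $t=2\pi DL$. Choose distinct $\omega_1,\dots,\omega_M\in\{0,\dots,L-1\}^D$, and put

$$h_{ja}=\{\bar f_a(X')+2\pi\omega_j^{\mathsf T}U\}/t,\qquad \kappa(y)=(1-|y|)_+(1+\cos ty).$$

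The Fourier transform of $(1-|y|)_+$ vanishes at nonzero multiples of $2\pi$. Hence $\kappa$ is a density and $\int e^{ity}\kappa(y)\,dy=1/2$. The coefficients of $f_a,U_1,\dots,U_D$ in $h_{ja}$ are nonnegative and sum to at most $1/t+(L-1)/L\le1$.

In both cases, $h_{ja}$ is a member of $\mathcal F$ minus a constant in $[0,1]$. Also, $t^2\lesssim\Gamma$ and $\mathrm{Lip}(\kappa)\lesssim t$. For $v\in\{1,\dots,Q\}^M$, let $\mu_x^v$ have density

$$p_v(y\mid x)=\frac{1-\theta}4\,I(|y|\le2)+\frac\theta M\sum_{j=1}^M\kappa\big(y-h_{jv_j}(x)\big).$$

This is an admissible population with $M+1\le T$ subgroups and $w_z\equiv1$. Its density is supported on $[-2,2]$ and is at least $1/8$ there.

(2) *Separation.* Let $\mathrm{Ham}$ denote Hamming distance. We claim that

$$\mathbb E\,W^2(\mu_X^v,\mu_X^{v'})\gtrsim\frac{\theta^2u^2}{t^2M^2}\,\mathrm{Ham}(v,v'). \tag{15}$$

In case (a), $W$ dominates the absolute difference of the conditional means. That difference is $(\theta/M)\sum_j(\bar f_{v_j}-\bar f_{v_j'})(X^{(j)})$. Its summands are independent and centered, which gives (15).

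In case (b), $tW$ dominates the modulus of the difference of the conditional expectations of $e^{itY}$. That difference equals

$$\frac\theta{2M}\sum_j\Big(e^{i\bar f_{v_j}(X')}-e^{i\bar f_{v_j'}(X')}\Big)e^{2\pi i\omega_j^{\mathsf T}U}.$$

The summands are orthogonal given $X'$, and $|e^{ia}-e^{ib}|\ge(2/\pi)|a-b|$ for $a,b\in[-1,1]$. This again gives (15).

(3) *Information.* Let $v,v'$ be independent and uniform. For fixed $(x,y)$, the differences $\kappa(y-h_{jv_j})-\kappa(y-h_{jv_j'})$ are independent over $j$ and centered. Bounding Kullback–Leibler divergence by $\chi^2$ divergence,

$$\mathbb E\,\mathrm{KL}(\mu_X^v\,\|\,\mu_X^{v'})\le\frac{8\theta^2}{M^2}\sum_j\mathbb E\int\{\kappa(y-h_{jv_j})-\kappa(y-h_{jv_j'})\}^2dy\lesssim\frac{\theta^2u^2}M .$$

By convexity, the mutual information $\mathcal I$ between $v$ and the sample satisfies

$$\mathcal I\lesssim n\theta^2u^2/M\le c_0^2M\log Q .$$

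Choose $c_0$ so that $\mathcal I\le\ell/2$, where $\ell=(M/4)\log Q\ge(\log2)/4$.

(4) *Testing.* Given an estimator, let $\hat v$ index the nearest $\mu^v$ in the metric $(\mathbb E_XW^2)^{1/2}$. A Hamming ball of radius $M/8$ has prior mass at most $2^{0.55M}Q^{-7M/8}\le e^{-\ell}$.

Let $p=\Pr\{\mathrm{Ham}(v,\hat v)<M/8\}$. Fano's inequality gives $\mathcal I\ge p\ell-h_2(p)$, where $h_2$ is the binary entropy in natural units. If $p\ge0.995$, then $h_2(p)<0.032$ and the right side exceeds $\ell/2$. Hence $p<0.995$. By (15) and the triangle inequality,

$$R_{n,T}(\mathcal F)\gtrsim\frac{\theta^2u^2}{t^2M}\gtrsim\frac1\Gamma\min\Big\{\frac{u^2}M,\frac{M\log Q}n\Big\}.$$

Our choice of $M$ makes the last minimum at least $\psi(u,\log Q)/2$. This proves (13).

(5) *From local to global entropy.* It suffices to prove (14) for the entropy $H$ of each finite subset of $\mathcal F_0$. Within such a subset, let $h(u)$ be the logarithm of the largest size of a family with pairwise distances in $(u,4u]$. Covering by balls of radius $2u$ gives $H(u)\le h(u)+H(2u)$, and $H(1)=0$.

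Thus some $u'\ge u$ has $h(u')\gtrsim H(u)/\log n$. The function $\psi$ is nondecreasing in both arguments, and $\psi(u,cH)\ge c\,\psi(u,H)$ for $c\le1$. Applying (13) at $u'$ proves (14). ∎

**Proof of Theorem 3.** The upper bound is Theorem 2. For the lower bound, form $\lceil2\sqrt n\rceil$ disjoint blocks of $q'$ coordinates. By symmetry, Lemma 4(a) applies with $\mathcal F_0=\mathcal F'$. For $u\in[1/n,1]$, Lemma 3 and (14) give

$$\psi\big(u,H_{\mathcal F}(u)\big)\lesssim\psi\big(u/4,H_{\mathcal F'}(u/4)\big)\lesssim R_{n,T}(\mathcal F)\log n .$$

Take the supremum over $u$. ∎

**Proof of Theorem 4.** The lower bound is (14). Since $\mathcal F_0$ is convex and contains zero, each member of $\mathcal F$ has the form $f+b^{\mathsf T}U$ with $f\in\mathcal F_0$ and $\|b\|_1\le1$. Hence

$$H_{\mathcal F}(4u)\le H_{\mathcal F_0}(u)+D\log(3/u).$$

The function $\psi$ is subadditive in its second argument, and scales below $4/n$ contribute at most $16/n^2$ to (3). It follows that

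$$\rho_{n,T}(\mathcal F)\lesssim\rho_{n,T}(\mathcal F_0)+D\log n\cdot\min(T/n,n^{-1/2}).$$

Assumption 1 for $\mathcal F_0$ and Theorem 2 complete the proof. ∎

**Proof of Theorem 5.** Put $p=k/\beta\ne2$. Constants may now depend on the fixed parameters.

(1) *Upper bound.* A $k$-variate Hölder ball has entropy $\lesssim u^{-p}$ in the supremum norm (Kolmogorov and Tikhomirov 1961). Specifying the covariates costs $O(\log q)$. Nets in the supremum norm therefore give a dictionary, independent of $P$ and $T$, with $\Lambda(u)=C(u^{-p}+\log q)$.

With $u_*=\min(1,\delta\sqrt T)$, summing geometric series gives

$$\mathcal J(\delta)/\delta\lesssim\Phi(\delta):=\delta^{-1}\Big\{u_*\sqrt{\log q}+\max\big(u_*^{1-p/2},\,\delta^{1-p/2}\big)\Big\}.$$

Let $\delta_0^2$ be the right side of (10). We may assume $\delta_0\le1$. The first term of (10) ensures $u_*\sqrt{\log q}\le\sqrt n\,\delta_0^2$ at $\delta=\delta_0$, and the second ensures the same bound for the maximum. Thus $\Phi(\delta_0)\le2\sqrt n\,\delta_0$.

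Put $\gamma=\max(1,p/2)$. Then $\Phi(a\delta)\le a^{-\gamma}\Phi(\delta)$ for $a\le1$. In the $j$th term of (9), take $\delta=\delta_02^{-j/(2+2\gamma)}$, which is at least $1/n$. That term is $\lesssim\delta_02^{-j/(2+2\gamma)}$, so the sum is $\lesssim\delta_0$.

(2) *Lower bound.* Apply (13) to $\lceil2\sqrt n\rceil$ blocks, each with $q'\ge\sqrt q/4$ coordinates. Small fixed multiples of the $q'$ coordinate functions are equidistant at a constant distance. Since $\log q'\asymp\log q$ and $\log q\le n$, they give the first term of (10).

For every sufficiently small $u$, the usual construction with disjoint mean-zero bumps in $k$ variables gives a family with $\log Q\gtrsim u^{-p}$ (Tsybakov 2009, Section 2.6). Its Varshamov–Gilbert code has relative Hamming distances between $1/8$ and 1. The amplitude can therefore be chosen so that all distances lie in $(u,4u]$.

Take $u=c\,n^{-1/(2+p)}$ if $p>2$, and $u=c\,(T\wedge\sqrt n)^{2/(2+p)}n^{-1/(2+p)}$ if $p<2$. Substitution in (13) gives the second term of (10). ∎
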